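# A Slow Start for the Hole-Weighted Chain on Binary Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Markov chain that Bezáková, Bhatnagar and Vigoda use to sample $n\times m$ binary contingency tables with $D$ ones. They proved that, with nearly ideal hole weights, it mixes from a state $G$ in $O(nmD^2d_{\max}(\ln\pi(G)^{-1}+\ln\delta^{-1}))$ steps. We show that the prefactor can be lowered to $nmD$ for the lazy chain, and that for square tables neither term can then be improved by a polynomial factor in the worst case. Our main result concerns the first term. For every $\varepsilon>0$ we construct an $n\times n$ instance, with activity 1 on an input graph and $n^{-O(1)}$ elsewhere, on which the chain with exactly ideal weights needs $\Omega(n^{5-\varepsilon})$ steps from a suitably chosen state. Its relaxation time is only $O(n^4)$. A variant for the permanent needs $n^{4-\varepsilon}$ steps, nearly matching an upper bound of $O(n^4\log n)$ for polynomially bounded activities.

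## 1 Introduction

A binary contingency table is an $n\times m$ 0/1 matrix with prescribed row and column sums, or equivalently a bipartite graph with prescribed degrees. Bezáková, Bhatnagar and Vigoda [4] gave a simulated annealing algorithm which samples such graphs and, more generally, subgraphs of an input graph $H$ with prescribed degrees.

The algorithm runs a Markov chain, called MC, on the tables together with the graphs that are one edge short at one row and one column. These two deficient vertices are the *holes*. As in the permanent algorithm of Jerrum, Sinclair and Vigoda [11], each pair of holes is given a weight. The *ideal* weights make all feasible pairs equally likely in the stationary distribution $\pi$. For weights within a factor 2 of ideal, Theorem 10 of [4] bounds the mixing time from a state $G$ by
$$\tau_G(\delta)=O\big(nmD^2d_{\max}\,(\ln\pi(G)^{-1}+\ln\delta^{-1})\big),\tag{1}$$
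where $D$ is the number of edges and $d_{\max}$ is the largest degree.

We ask how far (1) can be improved. One question is the size of the prefactor. A less routine one is whether $\ln\pi(G)^{-1}$ belongs in the bound at all. This term arises when a spectral gap is converted into a mixing time, and for many chains it can be replaced by $\ln\ln\pi(G)^{-1}$. One might expect the same here, since ideal weights are designed to let the holes travel freely and repair whatever they meet.

Earlier work gives upper bounds, mostly for the permanent, where all degrees are 1. In that case the prefactor in (1) is the $O(n^4)$ of Bezáková, Štefankovič, Vazirani and Vigoda [5]. Chen, Vigoda and Yang [7] and Chen, Guo, Vigoda and Yang [6] gave sharper analyses of the permanent chain and its variants, leading to an $\widetilde O(n^3)$ time algorithm. For unweighted tables, Fu, Qin and Wang [10] determined the worst-case spectral gap of the swap chain, which has no holes. Slow mixing is known for chains without hole weights (see [3]) and for non-bipartite graphs [14]. We know of no earlier example that polynomially separates mixing time from relaxation time for a bipartite chain with ideal weights.

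Our main result is such an example.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C$ such that the following holds for all large $n$, with $\lambda=n^{-C}$. There are a bipartite graph $H$ on $n+n$ vertices and a degree sequence with $D=\Theta(n^2)$ for which MC, with activity 1 on $H$, activity $\lambda$ elsewhere, and ideal weights, has a state $G$ satisfying*
$$\ln\pi(G)^{-1}\le n\qquad\text{and}\qquad\tau_G(1/4)\ge Dn^{3-\varepsilon}.$$
*The same two inequalities hold for an instance with all degrees 1 and activities $1,\lambda,\lambda^2$. Both statements also hold for the lazy chain.*

The first instance has the form of activities used in [4, Section 2.5] to sample subgraphs of $H$. The next two results complete the picture.

**Theorem 2.** *For any feasible degree sequence, any positive activities, and any hole weights within a factor 2 of ideal, the relaxation time of MC is at most $576\,nmD$. Hence the lazy chain satisfies*
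$$\tau_G(\delta)=O\big(nmD\,(\ln\pi(G)^{-1}+\ln\delta^{-1})\big).\tag{2}$$

**Proposition 3.** *For row sums $n,\dots,1$, column sums $1,\dots,n$, all activities 1 and ideal weights, the relaxation time of MC is $\Omega(n^2D)$.*

Thus a factor $Dd_{\max}$ can be removed from (1). For $m=n$, Proposition 3 shows that the coefficient of $\ln\delta^{-1}$ in (2) is optimal in the worst case. Theorem 1 shows that the coefficient of $\ln\pi(G)^{-1}$ cannot be lowered by any fixed power of $n$. For the permanent with activities in $[n^{-O(1)},1]$, bound (2) gives mixing time $O(n^4\log n)$ from every state, and by Theorem 1 the exponent 4 is exact.

The starting state in Theorem 1 is chosen adversarially. The theorem therefore limits improvements of (1), but it does not bound the running time of an algorithm that uses warm starts. The point of Theorem 2 is that it covers all degree sequences, and in view of [6, 7] we claim no priority for its degree-one case.

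Section 2 defines the chain and outlines the construction. Section 3 proves Theorem 1, Section 4 proves Theorem 2, and Section 5 proves Proposition 3.

## 2 Preliminaries

### 2.1 Definitions

We regard a bipartite graph as a set of *cells* $(u,v)$, where $u$ is a row and $v$ is a column. Let $\mathcal P$ be the set of graphs with the prescribed degrees. We assume $\mathcal P\ne\emptyset$ and $D\ge1$. Let $\mathcal N(u,v)$ be the set of graphs whose degrees are correct except for being one too small at $u$ and at $v$. The pair $u,v$ is *feasible* if this set is nonempty.

Each cell $e$ has an activity $\lambda(e)>0$. Put $\lambda(G)=\prod_{e\in G}\lambda(e)$, and extend $\lambda$ additively to sets of graphs. Given hole weights $w(u,v)$, let $w(G)=\lambda(G)$ on $\mathcal P$ and $w(G)=\lambda(G)w(u,v)$ on $\mathcal N(u,v)$. The ideal weights are
$$w^*(u,v)=\lambda(\mathcal P)/\lambda(\mathcal N(u,v)).$$

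The chain MC of [4] makes the following proposals.

1. From $G\in\mathcal P$, each deletion of an edge is proposed with probability $1/D$.
2. From $G\in\mathcal N(u,v)$, the insertion of $(u,v)$ is proposed with probability $1/D$, provided this cell is absent.
3. From $G\in\mathcal N(u,v)$, each *slide* is proposed with probability $1/(2D)$. A slide replaces an edge $(x,y)$ by an absent cell $(u,y)$ or $(x,v)$.

A proposal $G'$ is accepted with probability $\min\{1,w(G')/w(G)\}$, and in all other cases the chain stays put. It is reversible with $\pi\propto w$. The lazy chain skips each step with probability $1/2$.

The mixing time $\tau_G(\delta)$ is the first time at which the chain started from $G$ is within total variation distance $\delta$ of $\pi$. The relaxation time is $1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue. We use standard facts on reversible chains and electrical networks from [12].

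### 2.2 High-level Description

Read a cell $(x,y)$ as an arc $x\to y$. A state with two holes then contains a directed path, and the holes are its ends. Our starting state contains $n^{1-o(1)}$ arcs of activity $\lambda$, where $o(1)$ vanishes with $\varepsilon$. The chain cannot mix until the holes have removed them. We arrange that each removal has a fair chance of sending both holes so far away that they need almost $n^2D$ steps to return.

The obstacle is that ideal weights cancel any fixed outward drift. If $K$ routes lead outwards, a hole is $K$ times more likely to leave. Where the routes merge, however, the ideal weight drops by a factor $K$ and the gain is lost. Without merging, we soon run out of vertices.

The way around this is that the weight depends on both holes. One hole records, by its position, which route the other has taken. Given that record, the recorded route dominates the count behind the ideal weight, so the merge costs nothing. The holes then exchange roles. Each exchange raises the weight of the state by a polynomial factor, and the removal of one arc of activity $\lambda$ pays for a constant number of exchanges.

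This mechanism is modelled on Maxwell's demon (see [2]). The fact that a changing environment can drive a random walk is familiar from [1]. Here the changes must be produced by the reversible chain itself.

## 3 The Slow Instance

Fix an integer $S\ge8$ with $(3S+1)/(S+14)>3-\varepsilon$. Implied constants, and positive constants denoted $c$, may depend on $S$. Let $K$ be the largest power of two with $K^{S+14}\le n$, and let $\Lambda$ be the smallest power of two with $\Lambda\ge n^{20}$. Put $\eta=n^{-10}$, $\kappa=2S+2$, and
$$\ell_s=K^{s+3},\qquad T_k=K^{k+8},\qquad s(k)=\lceil k/2\rceil-1\quad(k\ge1).$$

### 3.1 Wings

A *wing* is a graph whose vertices have depths, with each edge joining consecutive depths. "Up" means towards smaller depth. We build it in three steps.

**The trunk.** For $0\le s\le S$, layer $s$ consists of $K^{S+1-s}$ disjoint paths, called *branches*. A branch of layer 0 occupies depths $0,\dots,\ell_0$. A branch of layer $s\ge1$ occupies depths $\ell_{s-1}+1,\dots,\ell_s$. The $M=K^{S+1}$ vertices of depth 0 are the *roots*.

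For $s<S$, divide layer $s$ into groups of $K^2$ branches, and *label* the branches in each group $1,\dots,K^2$. Assign to each group its own $K$ branches of layer $s+1$. Join the last vertex of every branch in the group to the first vertex of each of these $K$ branches. Branches of layer $S$ have label 1. A vertex has the label of its branch.

**The brooms.** A *broom* with base $x$ is a path of new vertices descending from $x$, called the *handle*, together with pendant *bristles* attached to the last vertex of the handle, called the *hub*. The base is not part of the broom. The new vertices inherit the label of $x$.

An *$s$-station* is a vertex, other than a bristle, whose depth is a positive multiple of $\ell_s$. For $s=S,S-1,\dots,0$ in turn, do the following at every $s$-station $x$. For each of the two $k$ with $s(k)=s$, and each $j\in[K^2]$, attach a broom with $K^s$ handle vertices and $T_k/K^s$ bristles. This broom has *rank* $k$ and *type* $(k,i,j)$, where $i$ is the label of $x$.

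**The ports.** At each root, with label $i$, attach a broom of rank 0 and type $(0,i,1)$ with one handle vertex and $T_0$ bristles. Attach to its hub one further pendant vertex, the *port*. The path root–hub–port is the *stub* of that root.

The *cone* of a broom is the broom together with everything attached below it. A handle added in round $s$ has length $\ell_s/K^3$, so it contains $s'$-stations only for $s'\le s-3$. This has two consequences.

- **(W1)** The base of a broom of rank $k$ lies in no cone of rank at most $k+1$.
- **(W2)** An $s$-station of depth at most $K\ell_s$ lies on the trunk.

We next bound the size of a wing. The trunk has $O(K^{S+4})$ vertices. Each $s$-station ends its own segment of $\ell_s/2$ vertices in a branch or handle. So each round multiplies the number of non-bristles by at most $1+4/K$, and there are $O(K^{S+4}/\ell_s)$ $s$-stations. Each of them receives at most $2K^{s+12}$ bristles in round $s$. A wing therefore has $O(K^{S+13})=o(n)$ vertices.

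For a set $X$, let $p_X(y)$ be the number of upward paths from $y$ that end in $X$, allowing length zero. Write $p$ for $p_X$ when $X$ is the set of roots. Then $1\le p\le K^{2S}\le n^2$.

**Definition 4.** *Let $t=(k,i,j)$ be a type.*

- *$C_t$ is the union of the cones of the brooms of type $t$.*
- *The* targets *of $t$ are the brooms of type $(k+1,i',i)$, for any $i'$.*
- *$F_t$ consists of all cones of rank at most $k$, and all bristles except those of targets.*
- *If $k\ge2$, then $X_t$ is the set of first vertices of the branches with label $j$ in layer $s(k-1)$. Otherwise $X_t=\emptyset$.*
- *$g_t=p+\Lambda p_{X_t}+\Lambda^2\mathbf 1_{F_t}$.*

### 3.2 The Input Graph

Take two wings. Direct the left wing upwards and the right wing downwards. Pad them with isolated vertices to sets $L$ and $R$ of size $\lfloor n/3\rfloor$. Add a vertex $o$, with arcs from all left roots and arcs to all right roots.

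A *multiplier* $(X,e,Y)$ is a series of $e\log_2\Lambda$ diamonds, each consisting of two parallel directed paths of length two. It has arcs from all of $X\subseteq L$ to its source, and from its sink to all of $Y\subseteq R$. It creates $\Lambda^ep_X(a)p_Y(b)$ paths from a left vertex $a$ to a right vertex $b$.

Let $B$ be the set of ports and put $\omega=3\kappa+4$. Each of $B$, $C_t$ and $F_t$ is a disjoint union of hanging subtrees. Its indicator is therefore $p_X$, where $X$ is the set of tops of these subtrees. Hence we can add $O(K^4)$ multipliers which together create exactly
$$\begin{aligned}\Phi(a,b)={}&\sum_{t=(k,i,j)}\Lambda^{3(\kappa-k)+1}\Big(\mathbf 1_{C_t}(a)\,g_t(b)+g_t(a)\,\mathbf 1_{C_t}(b)\Big)\\&+\Lambda^\omega\Big(\mathbf 1_B(a)\,p(b)+p(a)\,\mathbf 1_B(b)+\Lambda\,\mathbf 1_B(a)\mathbf 1_B(b)\Big)\end{aligned}\tag{3}$$
paths from $a$ to $b$. A vertex lies in at most one cone of each rank. So the sum in the first line has $O(1)$ nonzero terms and is $O(\Lambda^{\omega-1})$.

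Add also two dead-end multipliers, $(\text{left roots},\omega+2,\emptyset)$ and $(\emptyset,\omega+2,\text{right roots})$. The multipliers use $O(K^4\log n)=o(n)$ vertices. Pad with isolated vertices to obtain an acyclic digraph $\mathcal D$ on $n$ vertices. These vertices index both the rows and the columns.

We treat the two instances of Theorem 1 together.

- In the *dense instance*, $G_0$ consists of all loops $(x,x)$ and all cells of $R\times L$.
- In the *permanent instance*, $G_0$ consists of the loops only.

In both, the prescribed degrees are those of $G_0$, and $H$ is $G_0$ together with the arcs of $\mathcal D$. Cells of $H$ have activity 1. All other cells have activity $\lambda=n^{-C}$, except that in the permanent instance the cells of $R\times L$ have activity $\lambda^2$. We take $C$ large, and in particular $\lambda\Lambda^{\omega+2}\le1$.

For a column $a$ and a row $b$, write $Z(a,b)=\lambda(\mathcal N(b,a))$.

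**Lemma 5.** *Let $a$ be in the left wing and $b$ in the right wing. If $C$ is large enough, then:*

*(i) $1\le Z(a,b)-\Phi(a,b)\le n^7$, and the graphs not contained in $H$ contribute at most $1/n$ to $Z(a,b)$.*

*(ii) For every vertex $x$, both $Z(a,x)$ and $Z(x,b)$ are at least $\lambda\Lambda^{\omega+2}$.*

*Proof.* Direct the cells of $G_0$ from column to row, and all other cells from row to column. The cells of $H$ then form an acyclic digraph $\mathcal R$ with at most $Q=n^{O(1)}$ paths between any two nodes. For $G\in\mathcal N(b,a)$, the difference $G\oplus G_0$ is a unit flow from column $a$ to row $b$.

The graphs $G\subseteq H$ thus correspond to the paths in $\mathcal R$ from column $a$ to row $b$. Exactly $\Phi(a,b)$ of these paths use a multiplier. Between 1 and $n^4$ use $o$, and at most $n^6$ use a cell of $R\times L$.

Suppose $G$ has $q\ge1$ cells outside $H$. Once these are chosen, the rest of the flow is a union of $q+1$ paths of $\mathcal R$, possibly trivial, joining known sources to known sinks. All such graphs together have activity at most
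$$\sum_{q\ge1}\binom{n^2}{q}(q+1)!\,Q^{q+1}\lambda^q\le 1/n.$$
This proves (i).

For (ii), if row $x$ is reachable from column $a$ in $\mathcal R$, then $Z(a,x)\ge1$. Otherwise, let $z$ be the sink of the first dead-end multiplier. There are at least $\Lambda^{\omega+2}$ paths from column $a$ to row $z$. Each can be continued through the cells $(z,x)$ and $(x,x)$, giving a graph of activity $\lambda$. The bound on $Z(x,b)$ is symmetric. □

### 3.3 Normal States

A *right configuration* consists of:

- a set $J$ of right roots, called *loaded*;
- a *current* root $y_0\notin J$, and a directed path starting at $y_0$, called the *arm*;
- a bijection $\beta$ from $J\cup\{y_0\}$ to the set formed by $o$ and the ports of the roots in $J$.

Its arcs are those of the arm, those of the stubs of $J$, and the *links* $\beta(y)\to y$. Links from ports have activity $\lambda$. A left configuration is the mirror image of a right one.

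A *normal state* consists of the arcs of a left and a right configuration, the loops at all vertices that these arcs miss, and, in the dense instance, all of $R\times L$. If the two arms have free ends $a\in L$ and $b\in R$, then the state lies in $\mathcal N(b,a)$.

The hole $b$ has the following slides, and $a$ has their mirror images.

- A *retraction* removes the last arc of the arm and adds the loop at $b$.
- An *extension* appends an arc $b\to y$ of $\mathcal D$ to the arm and removes the loop at $y$. This loop is present, because $y$ is neither on the arm nor on a loaded stub.
- An *unloading* is available when $b=y_0$. It replaces the link $\beta(b)\to b$ by the loop at $b$. If $\beta(b)$ is a port, then its stub becomes the arm. If $\beta(b)=o$, we call the unloading an *escape*.
- An *exchange* is available when $b$ is a port. It replaces a link $x\to y$, where $x$ is a port, by $b\to y$. The stub of $b$ becomes loaded and the stub of $x$ becomes the arm.

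All of these except the escape lead to normal states.

**Lemma 6.** *In a normal state, every proposal not listed above, and every extension to a port, is accepted with probability at most $\eta$. Every unloading other than an escape is accepted.*

*Proof.* A slide that adds $(b,y)$ and removes $(x,y)$ has Metropolis ratio
$$\frac{\lambda(b,y)}{\lambda(x,y)}\cdot\frac{Z(a,b)}{Z(a,x)}.\tag{4}$$
For an unloading other than an escape, this is at least $1/(\lambda\Lambda^{\omega+2})\ge1$.

An unlisted slide has $(b,y)\notin H$. Suppose first that $(x,y)\in H$ or $y\in L$. The latter is possible only in the permanent instance, since otherwise $(b,y)$ is already present. In either case the first factor of (4) is at most $\lambda$. Since $Z(a,b)=O(\Lambda^{\omega+1})$, Lemma 5(ii) bounds the ratio by $O(1/\Lambda)$.

In the remaining case, $(x,y)$ is a link from a right port $x$, and $b$ is not a port. The first factor of (4) is then 1, and the second is $O(n^2/\Lambda)$ by (3). The same estimate covers an extension to a port. Slides of $a$ are symmetric.

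Finally, $(b,a)$ cannot be inserted in the dense instance. In the permanent instance its insertion has ratio at most $\lambda^2Z(a,b)\le\eta$. □

Run MC in continuous time, with steps at rate $2D$, so that each slide is proposed at rate 1. The *reduced process* rejects all the unlikely proposals of Lemma 6, and stops when an escape is proposed. Until it stops, and up to time $n^3$, it agrees with MC except with probability $2Dn^3\eta=o(1)$.

The following lemma is the heart of the proof.

**Lemma 7.** *Start the reduced process in any normal state with a hole at a port. With probability at least $cK^{-8}$, no unloading is proposed during the next $K^{2S+8}$ units of time.*

### 3.4 Proof of Theorem 1

Start with each arm equal to a stub and all other roots loaded. Choose the two bijections independently and uniformly at random. Every such state $G$ has
$$\ln\pi(G)^{-1}\le2M\ln(1/\lambda)+O(\log n)\le n.$$

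Conditional on the history of the arms and the loaded sets, the bijections remain independent and uniform. Indeed, none of the following rates depends on $\beta$: retraction, extension, exchange with a given port, and proposal of an unloading. An exchange only renames one value of $\beta$. An unloading reveals only the value at the current root.

Let $q=\lfloor M/20\rfloor$. It follows that the first $q$ proposed unloadings include an escape with probability at most $q/(M-q)<1/10$.

Every other unloading puts a hole at a port. Call the wait for the next unloading *long* if it lasts at least $K^{2S+8}$, and count all waits after an escape as long. By Lemma 7, the number of long waits among the first $q$ dominates a binomial variable with mean $cqK^{-8}\to\infty$. So with probability at least $9/10-o(1)$, there is no escape and there are at most $q$ unloadings before time
$$t^*=cK^{S+1}K^{-8}K^{2S+8}=cK^{3S+1}\le n^3.$$

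Let $\mathcal A$ be the set of normal states that have a loaded root. With probability $1-o(1)$, MC makes at least $Dt^*$ steps by time $t^*$. Hence, for some fixed choice of the initial bijections, MC stays in $\mathcal A$ throughout its first $Dt^*$ steps with probability at least $4/5$. The same is then true of the lazy chain.

No state of $\mathcal A$ is contained in $H$, so $\pi(\mathcal A)\le1/n$ by Lemma 5(i). Therefore $\tau_G(1/4)\ge Dt^*$. Since $K>n^{1/(S+14)}/2$, the choice of $S$ gives $t^*\ge n^{3-\varepsilon}$ for large $n$. □

### 3.5 Proof of Lemma 7

Say that a type $t=(k,i,j)$ is *in control* if one hole, the *clock*, lies in a broom of type $t$, and the other hole, the *runner*, lies in no cone of rank at most $k$. Here the clock must be on the handle or at a bristle of the broom itself.

If the runner is at $y$, then every other nonzero term of (3) comes from a rank greater than $k$. So Lemma 5 gives
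$$Z(a,b)=\big(1+O(n^7/\Lambda)\big)\,\Lambda^{3(\kappa-k)+1}g_t(y).\tag{5}$$

A retraction never increases $\Phi$. If the clock enters a broom attached to its own, then that broom has smaller rank, and $Z$ grows by a factor $\Omega(\Lambda)$. If the runner enters $F_t$, then $Z$ grows by a factor $\Omega(\Lambda/n^2)$. Thus, while $t$ is in control, the rates of the reduced process are within $\eta$ of the following *ideal rates*.

- The clock crosses each edge of its broom, and the edge to its base, at rate 1. It makes no other move.
- The runner retracts at rate 1, or proposes an unloading at rate 1 if it is at a root. It extends from $y$ to $y'\notin F_t$ at rate $g_t(y)/g_t(y')$, and it never extends into $F_t$.

Under the ideal rates the two holes move independently. We use two claims about them, proved in Section 3.6.

**Claim 8.** *A clock started at the hub or at a bristle of a broom of rank $k$ reaches the base at a time in $[T_kK^{-1/3},\,T_kK^{1/3}]$ with probability $1-o(1)$.*

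**Claim 9.** *Let $t=(k,i,j)$ with $k<\kappa$, and put $\ell=\ell_{s(k+1)}$. Say that a runner moving under $t$* succeeds *if it reaches the hub of a target within time $T_k/K$ without proposing an unloading. The probability of success is at least:*

*(a) $c$, if it starts at depth at least $\ell$;*

*(b) $c$, if $k\ge2$ and it starts at the last vertex of a branch with label $j$ in layer $s(k-1)$;*

*(c) $c/K$, if $k\ge2$ and it starts at an $s(k-1)$-station of depth strictly between $\ell/K$ and $\ell$;*

*(d) $c/K^3$, if $k\le1$ and it starts at depth less than $\ell$.*

*In (b), (c) and (d) we may also require the base of the target to have depth exactly $\ell$.*

We first put a type of rank 0 in control. With probability at least $c$, three things happen during the first unit of time: no unloading is proposed, no hole moves from a hub of rank 0 to its root, and each hole at a port retracts to a hub. This is because, for each hole, each of these kinds of proposal has rate 1 when it is available. Exchanges keep a hole at a port, and a port cannot be re-entered without an unloading.

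At least one hole is now in a broom of rank 0, and neither is at a port. If both are in such brooms, wait until one of them reaches its root. No unloading can occur before then. A type of rank 0 is now in control, and we reset the time to 0.

From this point we follow the ideal rates. The holes perform a relay. In *run $k$*, for $0\le k<\kappa$, the clock is in a broom of rank $k$, and the runner travels to the hub of a target. Let $\sigma_{k+1}$ be the time at which it arrives. Let $\zeta_k$ be the time at which the clock of rank $k$ reaches its base. At that time the holes exchange roles and run $k+1$ begins. Put $\sigma_0=\zeta_{-1}=0$.

The function $g_t$ is constant on a target and its base, and everything attached to a target lies in $F_t$. So a runner inside a target already moves exactly as it will when it becomes the clock. We may therefore generate the runs one after another, and generate the walks inside the brooms independently of them.

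Suppose that every run succeeds and that each $\zeta_k-\sigma_k$ lies in the interval of Claim 8. Since $T_k=KT_{k-1}$, we obtain inductively
$$\zeta_{k-1}\le\sigma_k+T_kK^{-2/3},\qquad \sigma_{k+1}\le\zeta_{k-1}+T_k/K<\sigma_k+T_kK^{-1/3}\le\zeta_k.$$
So each runner reaches its target before the clock leaves, and it is still there when the clock leaves. Together with (W1), this shows that rank $k$ is in control throughout $[\zeta_{k-1},\zeta_k)$. The pieces thus form a trajectory of the ideal rates. No unloading is proposed before time
$$\zeta_{\kappa-1}\ge T_{\kappa-1}K^{-1/3}\ge K^{2S+8}.$$

It remains to bound the probability that all runs succeed. Runs 0 and 1 fall under (a) or (d).

For $k\ge2$, run $k$ starts at the base $x$ of the broom of rank $k-1$, which is an $s(k-1)$-station. The present clock is in a target of that broom's type. Hence *the third entry of the clock's type is the label of $x$*. By (W2), one of (a), (b), (c) applies.

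After a hole succeeds in case (b), (c) or (d), all of its later runs fall under (b). So each hole meets case (c) at most once. The whole relay therefore succeeds with probability at least $cK^{-6}K^{-2}$.

A successful relay lasts at most $n^2$ units of time. In that time the reduced process and the ideal rates can be coupled to agree except with probability $O(Dn^2\eta)=o(K^{-8})$. □

### 3.6 Proofs of Claims 8 and 9

*Proof of Claim 8.* Let the broom have $\rho$ handle vertices and $V$ bristles, so that $\rho V=T_k$ and $\rho\le V$. The expected time to cross an edge upwards equals the number of broom vertices below it. So the expected exit time is at most $1+\rho(V+\rho)\le3T_k$, and Markov's inequality gives the upper bound.

For the lower bound, start at a bristle, which by symmetry may be chosen uniformly. The rates are symmetric, so the probability of being at the hub is at most $1/V$ at all times. Consider the height of the clock above the hub, taken to be 0 on the bristles. This height has drift 1 at the hub and drift 0 elsewhere in the broom. Hence the probability of exit by time $\theta$ is at most $\theta/(\rho V)=\theta/T_k$. A clock started at the hub first jumps to a bristle with probability $V/(V+1)$. □

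*Proof of Claim 9.* In this proof "station" means $s(k+1)$-station. Every broom whose base is not a station has rank at most $k$, and so lies in $F_t$. Outside $F_t$, the function $g_t$ is constant along each branch and each handle. On the trees considered below, the runner is a reversible walk with vertex weights $1/g_t$. The conductance of an edge is the weight of its lower end.

*Reaching a station.* In case (a), a runner at a bristle first retracts to the hub. Unless it is then at a station, it is on a path of length at most $\ell$. The upper end of this path is a station, and the lower end is a station or a hub. So the runner reaches a station, or the hub of a target, with probability 1.

In case (c), the depth is a simple random walk on $[\ell/K,\ell]$ started at $2\ell/K$ or more. It reaches $\ell$ first with probability at least $1/K$.

In case (d), regard an unloading as a step to depth $-1$. The runner reaches depth $\ell=K^3$ first with probability at least $1/(\ell+1)$.

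In case (b), stop the runner when it reaches depth $\ell$ or has retracted by $\ell/(2K)$. Exactly one branch in its group has label $j$. So $p_{X_t}=1$ both on its own branch and on the $K$ branches below. Since $\Lambda\gg p$, the conductances on those $K$ branches are at least half of the conductance on its own branch. It therefore reaches depth $\ell$ first with probability at least
$$\frac{K/(2\ell)}{K/(2\ell)+2K/\ell}=\frac15.$$

*Entering the target.* Every station $x$ is the base of a target, whose handle has length $\ell/K^3$. Start at $x$, and stop at the hub of this target or at distance $\ell/2$ from $x$. The accessible region is a union of $O(K^2)$ paths that meet only at $x$. One of them follows the arm upwards, at most $K$ continue down the trunk, and the rest lie in handles.

Normalize the weight of $x$ to 1. Then all conductances are at most 1, and those in the target equal 1. So the runner stops at the hub except with probability $O(K^2\cdot K^{-3})$.

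*Time.* Each of these stopped walks has expected duration $O(\ell^2)$ from every starting point. This is clear on a path of length at most $\ell+1$. From the common vertex of a union of paths, the expected duration is at most the total weight times the effective resistance to the stopping set. This product is $O(K\ell\cdot\ell/K)$ in case (b), and $O(K^2\ell\cdot\ell/K^3)$ when entering the target.

The total duration therefore exceeds $K\ell^2$ with probability $e^{-\Omega(K)}$. Finally, $2s(k+1)\le k$, so $K\ell^2\le K^{k+7}=T_k/K$. □

## 4 The Relaxation Time

We now prove Theorem 2. Changing the weights by a factor of at most 2 changes the relaxation time by a factor of at most 4. So it suffices to prove the bound $144\,nmD$ for ideal weights.

Let $h\le2nm$ be the number of nonempty classes among $\mathcal P$ and the $\mathcal N(u,v)$. Let $\mu(G)$ be the probability of $G$ within its class, so that $\pi=\mu/h$. For a function $f$ on the states, put
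$$\mathcal Q(f)=\sum_{G\to G'}\min\{\mu(G),\mu(G')\}\,\big(f(G)-f(G')\big)^2,$$
where the sum is over directed moves. The Dirichlet form of MC is at least $\mathcal Q(f)/(4Dh)$.

We use the pairings of Cooper, Dyer and Greenhill [8], as [4] does. The saving comes from three changes:

- We couple each hole class directly to $\mathcal P$, in the spirit of [7].
- We treat the circuits of a symmetric difference as independent bits, as is done for matchings in [13].
- We weight the steps of each path so that the degrees cancel.

### 4.1 Pairings

For two graphs $A,B$, the product $\lambda(A)\lambda(B)$ depends only on the matrix sum $A+B$. Fix this sum, and colour each edge of $A\oplus B$ by the graph that contains it. Let $\gamma_x$ be half the degree of $x$ in $A\oplus B$, rounded up, and let $\Gamma=\prod_x\gamma_x!$.

A *pairing* $\psi$ divides the edges at each vertex into pairs, leaving one over if the degree is odd. It decomposes $A\oplus B$ into trails. It is *alternating* if every pair has both colours.

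For any colouring of the edge ends, the number of alternating pairings is 0 or $\Gamma$. At most $\Gamma/\gamma_x$ of them have a prescribed pair, or a prescribed leftover edge, at $x$.

Write $P=\lambda(\mathcal P)$ and $N(u,v)=\lambda(\mathcal N(u,v))$. For rows $s\ne u$, let $W(s,u)$ be the total activity of the graphs with one edge too few at $s$ and one too many at $u$. Put $W(s,s)=P$. Let $W^+(u,v)$ be the total activity of the graphs with one edge too many at row $u$ and at column $v$. The following inequalities are versions of [4, Lemmas 13 and 16].

**Lemma 10.** *$N(u,z)\,W(s,u)\le2P\,N(s,z)$ and $N(u,v)\,W^+(u,v)\le4P^2$.*

*Proof.* For the first inequality we may assume $s\ne u$. Fix the sum of a pair $(A,B)$ counted on the left. At $u$ there are $\gamma_u+1$ edges of colour $B$ and $\gamma_u-1$ of colour $A$. So there are $(\gamma_u+1)\Gamma/2$ pairings which alternate except for one $BB$ pair at $u$.

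Closed trails have even length, so the exceptional pair lies on the open trail from $s$ to $z$. Swap the colours between $s$ and this pair. The result is an element of $\mathcal N(s,z)\times\mathcal P$, with an alternating pairing and a marked pair at $u$. This map is injective, and each element of $\mathcal N(s,z)\times\mathcal P$ with the given sum carries $\gamma_u\Gamma$ marked pairings. The first inequality follows by summing over all sums.

For the second, use the $(\gamma_u+1)(\gamma_v+1)\Gamma/4$ pairings which alternate except for one $BB$ pair at each of $u$ and $v$. By parity, the two pairs lie on the same closed trail. Swap the colours on one of the two segments between them. This injects into $\mathcal P\times\mathcal P$, where each element carries $\gamma_u\gamma_v\Gamma$ doubly marked pairings. □

### 4.2 From Holes to Tables

**Lemma 11.** *For each feasible pair $s,z$ there is a coupling of $I\in\mathcal N(s,z)$ and $I'\in\mathcal P$, each distributed according to $\mu$, such that*
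$$\sum_{s,z}\mathbb E\big(f(I)-f(I')\big)^2\le2nm\,\mathcal Q(f).$$

*Proof.* Sample $I\in\mathcal N(s,z)$ and $F\in\mathcal P$ independently, and then sample a uniform alternating pairing $\psi$. Swap the colours on the open trail. This is a probability-preserving bijection onto the triples in which the two classes are interchanged. So the image $I'$ of $I$ has law $\mu$ on $\mathcal P$.

Go from $I$ to $I'$ by sliding the row hole along the trail and then inserting the last edge. Give weight $\gamma_x$ to a step that adds an edge in column $x$. There are at most $\gamma_x$ such steps, so the reciprocals of the weights sum to at most $m$. By Cauchy–Schwarz,
$$\big(f(I)-f(I')\big)^2\le m\sum_{\text{steps}}\gamma_x(\Delta f)^2,$$
where $\Delta f$ is the change in $f$ during the step.

Fix a move $G\to G'$ with $G\in\mathcal N(u,z)$ which adds $(u,x)$. Fix also the graph $\bar G=I+F-G$, which is counted by $W(s,u)$. A triple whose path uses this move is now determined by $\psi$.

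Colour the edges by $G$ and $\bar G$, and then change the colour of $(u,x)$ at its end $u$. The pairing $\psi$ alternates for this colouring, and it has a prescribed pair or leftover edge at $x$. So there are at most $\Gamma/\gamma_x$ such triples. Each has probability $\lambda(G)\lambda(\bar G)/(\Gamma PN(s,z))$. By Lemma 10, the expected weight placed on the move is at most
$$\frac{\lambda(G)W(s,u)}{PN(s,z)}\le2\mu(G).$$

Summing over $I+F-G'$ in place of $\bar G$ bounds the same quantity by $2\mu(G')$. A move determines $z$, and there are $n$ choices of $s$. The lemma follows. □

### 4.3 Between Tables

**Lemma 12.** *The variance of $f$ under $\mu$ on $\mathcal P$ satisfies $\operatorname{Var}_{\mathcal P}f\le8\,\mathcal Q(f)$.*

*Proof.* Sample $I,F\in\mathcal P$ independently, and sample a uniform alternating pairing $\psi$. Given $I+F$ and $\psi$, the colourings of the closed trails are independent fair bits. The graphs $I$ and $F$ are opposite corners of the resulting cube.

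On a cube, the mean squared difference between opposite corners is at most the sum of the mean squared differences in the coordinate directions. This is Enflo's inequality, and it is immediate from the Fourier expansion. So, summing over the closed trails $T$,
$$\operatorname{Var}_{\mathcal P}f\le\tfrac12\,\mathbb E\sum_T\big(f(I)-f(I\oplus T)\big)^2.$$

Let $\alpha_T$ be the sum of $1/\gamma_v$ over all visits of $T$ to columns $v$. Each such visit gives a path from $I$ to $I\oplus T$. The path deletes the edge $e_0\in I$ of that visit, slides the row hole around $T$, and inserts the last edge.

Give the deletion weight $\gamma_v$, and give a step that adds an edge in column $x$ weight $\gamma_x$. The reciprocals of these weights sum to at most $2\alpha_T$. Apply Cauchy–Schwarz, and average over the visits with probabilities $1/(\gamma_v\alpha_T)$. The factor $\alpha_T$ cancels, leaving
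$$\operatorname{Var}_{\mathcal P}f\le\mathbb E\sum_T\ \sum_{\text{visits}}\ \sum_{\text{steps}}\frac{\gamma_x}{\gamma_v}(\Delta f)^2,\tag{6}$$
where $x=v$ for the first and last steps.

Fix a slide $G\to G'$ with $G\in\mathcal N(u,v)$ which adds $(u,x)$. Fix also $\bar G=I+F-G$, which is counted by $W^+(u,v)$. A term of (6) that uses this slide is determined by $e_0$ and $\psi$. There are at most $\gamma_v+1\le2\gamma_v$ choices of $e_0$.

Colour the edges by $G$ and $\bar G$, and then change the colours of $e_0$ at $v$ and of $(u,x)$ at $u$. Then $\psi$ alternates and has a prescribed pair at $x$, which leaves at most $\Gamma/\gamma_x$ choices. So the coefficient of the slide in (6) is at most
$$2\lambda(G)W^+(u,v)/P^2\le8\mu(G).$$
In the same way it is at most $8\mu(G')$.

For a deletion or insertion, a term is determined by $\bar G$ and $\psi$. There are at most $\Gamma$ choices of $\psi$, and $\gamma_x/\gamma_v=1$. The coefficient is therefore at most $\mu$ of the endpoint in $\mathcal P$, and at most $4\mu$ of the other endpoint. □

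*Proof of Theorem 2.* Compare $f$ with its mean on $\mathcal P$, and use Lemmas 11 and 12:
$$\operatorname{Var}_\pi f\le2\operatorname{Var}_{\mathcal P}f+\frac2h\sum_{s,z}\mathbb E\big(f(I)-f(I')\big)^2\le\frac{16h+4nm}{h}\,\mathcal Q(f)\le\frac{36\,nm}{h}\,\mathcal Q(f).$$
This is at most $144\,nmD$ times the Dirichlet form. Bound (2) is the standard consequence for a lazy reversible chain. □

## 5 Proof of Proposition 3

The given sums are those of the half graph $G_0=\{(u_i,v_j):i\le j\}$. We use its description by flows from [9]. Direct the cells of $G_0$ from row to column, and all other cells from column to row. Every arc then goes forward in the order $u_1,v_1,u_2,v_2,\dots$. Hence $\mathcal P=\{G_0\}$, and the graphs in $\mathcal N(u_i,v_j)$ correspond to the directed paths from $u_i$ to $v_j$.

For $t=j-i\ge0$, the number $N_t$ of these paths satisfies
$$N_t=1+\sum_{k=1}^tkN_{t-k}.$$
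It follows that $N_{t+1}\ge2N_t$.

Let $f=j-i$ on $\mathcal N(u_i,v_j)$, and let $f=0$ on $\mathcal P$. All classes are equally likely, so $\operatorname{Var}_\pi f=\Omega(n^2)$.

For $G\in\mathcal N(u_i,v_j)$, let $u_{i+k}$ be the second row on its path, and put $k=t+1$ if there is none. A value $k\le t$ has probability $kN_{t-k}/N_t\le k2^{-k}$. The value $t+1$ has probability at most $2^{-t}$. So $\mathbb E\,k^3=O(1)$.

Consider a move that fills the row hole and decreases $f$. It must restore the first cell of the path. It then either ends in $\mathcal P$ or puts the hole at one of $u_{i+1},\dots,u_{i+k}$. There are at most $k+1$ such moves, and each changes $f$ by at most $k$. The column hole is symmetric.

Every move has probability at most $1/D$, so the Dirichlet form of $f$ is $O(1/D)$. The relaxation time is therefore $\Omega(n^2D)$. □

By [12, Theorem 12.5], it follows that $\max_G\tau_G(\delta)=\Omega(n^2D\ln\delta^{-1})$ on this instance for $\delta\le1/4$.

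## 6 Conclusions

The mixing bound of [4] can be improved by a factor $Dd_{\max}$. For square tables, neither of its terms can then be improved by a further polynomial factor in the worst case. With polynomially bounded activities, the worst-case mixing time of the lazy chain for the permanent has exponent exactly 4, although its relaxation time is $O(n^3)$.

For dense tables with such activities, our bounds place the worst-case mixing time between $n^{5-\varepsilon}$ and $O(n^6\log n)$, and we leave this gap open. Our construction also needs a specially designed input graph and starting state. It would be interesting to know whether the chain mixes in $n^{4+o(1)}$ steps when all activities are 1, or when it starts from the greedy graph of [4].
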